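\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{On the Abdi--Fukasawa Facets of the Mixing Set\\ with a Knapsack Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mixing set with a knapsack constraint is the single-row relaxation of a chance-constrained program with finitely many right-hand-side scenarios. Abdi and Fukasawa (2012) gave an explicit class of facets of its convex hull for general knapsack weights. We give a short, self-contained proof of their theorem. It rests on exchanging two items of equal weight: in one direction the exchange proves validity, and in the other it produces tight points. The proof shows that the inequalities are sequential liftings of star inequalities. It also determines exactly when they remain valid if zero weights are allowed.
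\end{abstract}

\section{Introduction}\label{intro}

A chance constraint asks that a random system of inequalities hold with probability at least $1-\epsilon$. Suppose that only the right-hand side is random and that there are $n$ scenarios. The constraint can then be modelled with one binary variable per scenario, indicating that the scenario may be violated, and a knapsack constraint limiting the total probability of such scenarios. Keeping a single row of the system gives a mixing set \cite{gp} with a knapsack constraint.

To be precise, write $[k]:=\{1,\ldots,k\}$. Let $h_1\geq\cdots\geq h_n\geq 0$, let $a\in\mathbb{R}^n_+$, and put $s_k:=\sum_{i\in[k]}a_i$ for $0\leq k\leq n$. Fix a capacity $p$ with $\max_i a_i\leq p<s_n$. The set in question is
$$\Q:=\Big\{(y,z)\in\mathbb{R}_+\times\{0,1\}^n:\ \sum_{i\in[n]}a_iz_i\leq p,\ \ y+h_iz_i\geq h_i\ \ \forall i\in[n]\Big\}.$$
We identify $z$ with its support $Z$. Thus $(y,Z)\in\Q$ if and only if $Z$ has weight at most $p$ and $y\geq h_i$ for every $i\notin Z$. The points $(h_1,\emptyset)$, $(h_1+1,\emptyset)$ and $(h_1,\{i\})$, $i\in[n]$, show that $\conv(\Q)$ has dimension $n+1$.

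Luedtke, Ahmed and Nemhauser \cite{lan} and K\"u\c{c}\"ukyavuz \cite{kuc} found facets of $\conv(\Q)$, mainly for equal weights. Abdi and Fukasawa \cite[Theorem 7]{af} extended these to general weights, and this is the theorem we reprove. Statement numbers in \cite{af} refer to the arXiv version.

\medskip
\noindent Outline of the Paper

\noindent Sect.~\ref{class} reviews the earlier inequalities and states the theorem. Sect.~\ref{proofsec} contains the proof, which uses no outside result. Sect.~\ref{concl} compares it with the original one.

\section{The Class of Facet-Defining Inequalities}\label{class}

The oldest inequalities for $\Q$ are the {\it star inequalities} \cite{ans,gp}, strengthened by means of the knapsack constraint in \cite{lan}. For equal weights, Luedtke et al.\ \cite{lan} added terms of the form $\Delta(1-z_q)$ with recursively defined coefficients. K\"u\c{c}\"ukyavuz \cite{kuc} allowed more choices and orderings of the indices $q$, obtaining the $(T,\Pi_L)$ {\it inequalities}. The class of Abdi and Fukasawa came next. Later, Zhao, Huang and Zeng \cite{zhz} gave a larger family of valid inequalities, and a separate family obtained by lifting knapsack covers. Davarnia and Rahimian \cite{dr} derive further families by aggregation in a bilinear reformulation. We do not treat these larger families.

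We state the theorem with $\Delta_j$ in place of the coefficient $-\alpha_{q_j}$ of \cite{af}.

\begin{thm}[cf.\ {\cite[Theorem 7]{af}}]\label{main}
Let $m\in\{0,\ldots,n\}$ be such that $r:=p-s_m$ is a nonnegative integer. For $0\leq j\leq r$ put $k(j):=\max\{k:s_k\leq s_m+j\}$, so that $m\leq k(0)\leq\cdots\leq k(r)<n$. Choose
\begin{enumerate}
\item[(i)] $T=\{t_1<\cdots<t_u\}\subseteq[m]$, and set $t_{u+1}:=m+1$;
\item[(ii)] a set $S=\{q_1,\ldots,q_r\}\subseteq[n]$ of $r$ items with $a_{q_j}=1$ and $q_j>k(j)$ for all $j\in[r]$.
\end{enumerate}
Define $\Delta_1:=b_1$ and $\Delta_j:=\max\{\Delta_{j-1},b_j\}$ for $2\leq j\leq r$, where
$$b_j:=h_{m+1}-h_{k(j)+1}-\sum_{i\in I_j}\Delta_i,\qquad I_j:=\{i\in[j-1]:q_i>k(j)\}.$$
Then the following hold for the inequality
\begin{equation}\label{ineq}
y+\sum_{i=1}^{u}(h_{t_i}-h_{t_{i+1}})z_{t_i}+\sum_{j=1}^{r}\Delta_j(1-z_{q_j})\geq h_{t_1}.
\end{equation}
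\begin{enumerate}
\item[(a)] It is valid for $\conv(\Q)$ if and only if $h_{k(0)+1}=h_{m+1}$. In particular, it is valid whenever $a_{m+1}>0$.
\item[(b)] Suppose that it is valid and that $a_i\leq s_m$ for all $i\notin S$. Then it defines a facet of $\conv(\Q)$ if and only if $h_{t_1}=h_1$.
\end{enumerate}
\end{thm}

The condition in (a) does not appear in \cite[Theorem 7]{af}. It is automatic for positive weights, such as scenario probabilities, because $a_{m+1}>0$ gives $k(0)=m$. With zero weights it is needed. For instance, take $a=(1,0,1,1)$, $p=2$, $h=(3,2,1,1)$, $m=1$, $T=\{1\}$ and $S=\{4\}$. Then (\ref{ineq}) reads $y+z_1+(1-z_4)\geq3$, and the point $(1,\{1,2,4\})\in\Q$ violates it. Since (a) is an equivalence, Theorem \ref{main} covers every instance in which the original statement is true.

\section{Proof of Theorem \ref{main}}\label{proofsec}

Note that $S\cap[m]=\emptyset$ and $0\leq\Delta_1\leq\cdots\leq\Delta_r$. The {\it slack} of (\ref{ineq}) at a point $(y,Z)\in\Q$ is
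$$\sigma=\tau+\sum_{j:\,q_j\notin Z}\Delta_j,\qquad\text{where}\qquad \tau:=y-h_{t_1}+\sum_{i:\,t_i\in Z\cap T}(h_{t_i}-h_{t_{i+1}}).$$
The point is {\it tight} if $\sigma=0$. If $T\subseteq Z$, then $\tau$ telescopes to $y-h_{m+1}$. Otherwise $\tau\geq y-h_{t_i}\geq0$, where $t_i$ is the first element of $T\setminus Z$. In both cases
\begin{equation}\label{star}
\tau\geq\min\{0,\,y-h_{m+1}\}.
\end{equation}

Partition $\Q$ into {\it layers} $\Q_0,\ldots,\Q_r$ by placing $(y,Z)$ in $\Q_j$ if $j$ is the largest index with $q_j\notin Z$, and in $\Q_0$ if $S\subseteq Z$. We first find a lowest point of each layer.

\begin{lma}\label{low}
For $0\leq j\leq r$, the point $x^j:=\big(h_{k(j)+1},\,[k(j)]\cup\{q_{j+1},\ldots,q_r\}\big)$ lies in $\Q_j$, and every point of $\Q_j$ has $y\geq h_{k(j)+1}$.
\end{lma}

\begin{proof}
For $i>j$, condition (ii) gives $s_{q_i-1}=s_{q_i}-1>s_m+j$, so $q_i>k(j)+1$. Hence for $k\leq k(j)+1$ the set $[k]\cup\{q_{j+1},\ldots,q_r\}$ has weight $s_k+r-j=p+(s_k-s_m-j)$. For $k=k(j)$ this is at most $p$, and the set omits $q_j$ if $j\geq1$, so $x^j\in\Q_j$. For $k=k(j)+1$ it exceeds $p$, so every point of $\Q_j$ omits an item of $[k(j)+1]$.
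\end{proof}

As $x^j$ contains $T$, the definition of $b_j$ gives
\begin{equation}\label{lowslack}
\sigma(x^0)=h_{k(0)+1}-h_{m+1},\qquad \sigma(x^j)=\Delta_j-b_j\quad(j\in[r]).
\end{equation}

We move between layers by the following {\it exchange}. Let $(y,Z)\in\Q_j$ with $j\geq1$, and let $q_i\in Z$ with $q_i>k(j)$. Replace $q_i$ by $q_j$ and keep $y$. The weight does not change, and $y\geq h_{k(j)+1}\geq h_{q_i}$ by Lemma \ref{low}. So the new point lies in $\Q$, and its slack is $\sigma(y,Z)+\Delta_i-\Delta_j$.

\begin{lma}\label{zero}
If $h_{k(0)+1}=h_{m+1}$, then the minimum of $\sigma$ on each layer $\Q_j$ is $0$.
\end{lma}

\begin{proof}
We use induction on $j$. On $\Q_0$ we have $y\geq h_{m+1}$, so $\sigma=\tau\geq0$ by (\ref{star}), and $x^0$ is tight.

Let $j\geq1$ and $(y,Z)\in\Q_j$. If $q_i\in Z$ for some $i\in I_j$, then replacing $q_i$ by $q_j$ leads to an earlier layer without increasing the slack, so $\sigma(y,Z)\geq0$. Otherwise, by (\ref{star}) and Lemma \ref{low},
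$$\sigma(y,Z)\geq h_{k(j)+1}-h_{m+1}+\sum_{i\in I_j}\Delta_i+\Delta_j=\Delta_j-b_j\geq0.$$

If $\Delta_j=b_j$, then $x^j$ is tight. If not, then $j\geq2$ and $\Delta_j=\Delta_{j-1}$. Take a tight point of $\Q_{j-1}$. It contains $q_j$, and $q_j>k(j-1)$, so replacing $q_j$ by $q_{j-1}$ gives a tight point of $\Q_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) If $h_{k(0)+1}=h_{m+1}$, then (\ref{ineq}) is valid by Lemma \ref{zero}. Otherwise $x^0$ violates it, by (\ref{lowslack}).

(b) Both sums in (\ref{ineq}) are nonnegative, so tight points have $y\leq h_{t_1}$. If $h_{t_1}<h_1$, they all satisfy the further equation $z_1=1$, and (\ref{ineq}) does not define a facet.

Now let $h_{t_1}=h_1$, so that $(h_1,S)$ is tight. List the items as follows: first those outside $S\cup T$, then $t_1,\ldots,t_u$, then $q_1,\ldots,q_r$. Assign a tight point $(y,Z)$ to each item $e$:
$$\begin{array}{ll}
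(h_1,\ S\cup\{e\}) & \text{if } e\notin S\cup T,\\[2pt]
(h_{t_{i+1}},\ S\cup[t_{i+1}-1]) & \text{if } e=t_i,\\[2pt]
\text{any tight point of }\Q_j & \text{if } e=q_j.
\end{array}$$
The points in the first two rows lie in $\Q$ because their weight is at most $r+s_m=p$, and they have $\sigma=\tau=0$. Those in the third row exist by Lemma \ref{zero}. In each case $e$ is the last item of the list on which $Z$ and $S$ differ. Subtracting the incidence vector of $S$ from those of the $n$ sets $Z$ therefore gives a triangular matrix with diagonal entries $\pm1$. Together with $(h_1,S)$ we have $n+1$ affinely independent tight points, so (\ref{ineq}) defines a facet.
\end{proof}

\section{Conclusion}\label{concl}

The proof in \cite{af} goes through a description of all valid inequalities $y+\alpha^Tz\geq\beta$. The set $\Q$ is the union, over all $k$ with $s_k\leq p$, of the sets on which $y\geq h_{k+1}$, $[k]\subseteq Z$ and $a^Tz\leq p$. So such an inequality is valid exactly when
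$$h_{k+1}+\min\big\{\alpha^Tz:\ z\in\{0,1\}^n,\ z_1=\cdots=z_k=1,\ a^Tz\leq p\big\}\geq\beta$$
for all these $k$; this is \cite[Theorem 1]{af}. Abdi and Fukasawa solve each of these knapsack problems in closed form for the coefficients of (\ref{ineq}), and substitute the values. They obtain the necessity of $h_{t_1}=h_1$ from a structure theorem on facets. Finally, for each $q_j$, they trace the recursion back to an index where its value was set, build a point from that index, and compute its weight and slack.

In the proof above, the exchange replaces both the closed-form knapsack solutions and the tracing of the recursion, and neither general theorem is needed. The only weight computation that involves $k(j)$ is Lemma \ref{low}, which handles fractional weights without rounding. The layers also give the affine independence, whose verification \cite{af} omits. This comparison is with the arXiv version of \cite{af}. We have not examined the proofs in its journal version or in \cite{zhz}, and rely on \cite{dr} for how their inequalities are related.

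Lemma \ref{zero} also explains the coefficients. Fix $z_q=1$ for all $q\in S$, so that (\ref{ineq}) becomes a star inequality, and then release $z_{q_1},\ldots,z_{q_r}$ in turn. Step $j$ adds exactly the layer $\Q_j$, and the lemma says that $\Delta_j$ is the least coefficient of $1-z_{q_j}$ that preserves validity. Thus (\ref{ineq}) is a sequential lifting of a star inequality. The two terms of $\max\{\Delta_{j-1},b_j\}$ come from an exchange with the previous layer and from the lowest point of the new one.

Sequential lifting, with its triangular system of tight points, is classical \cite{pad,wol}, and (\ref{star}) is the usual argument for star inequalities. The recursion is due to \cite{lan,kuc,af}, and unwinding our exchanges recovers the tight points listed in \cite{af}. Our contribution is the induction in Lemma \ref{zero}, which yields validity and these points together, and the exact validity criterion in Theorem \ref{main}(a).

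\end{document}
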